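# Choosing the Sparsity After the Data Are Gone: Minimax Rates for Learning the Whole Regularization Path

Claude

*Autonomous unpublished manuscript*

**Abstract**—The two-phase scheme of Zhang et al. for Stochastic Composite Optimization (SCO) reads the data once and then sparsifies with one proximal step. The weight of the regularizer must be fixed before the first example is read. We ask what it costs to postpone this choice, so that one pass of $T$ stochastic gradients serves every weight. For the $\ell_1$ regularizer in dimension $d$, and a smooth, strongly convex risk with a bounded derivative of order $p+1$, we prove that the minimax error is
$$\Theta\Big(\big(\sqrt{\log d}\,\log T/T\big)^{2p/(2p+1)}\Big).$$
At small errors, our upper and lower bounds on the number of examples match in all parameters, up to a factor depending only on $p$. The exponent is that of one-dimensional regression with smoothness $p$, although the path is not differentiable and can have exponentially many kinks. For $p=1$, re-solving on an adaptive grid is optimal. For $p\ge2$, we obtain polynomially faster rates by estimating the gradient along a short trajectory.

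**Index Terms**—Sparse learning, stochastic composite optimization, regularization path, minimax rate

## 1 Introduction

Sparse learning from a stream of examples is commonly posed as the SCO problem
$$\min_{w\in\mathbb R^d}\ \phi_\beta(w)=F(w)+\beta\Psi(w),\qquad F(w)=\mathrm E_z[f(w,z)].\tag{1}$$
Here $\Psi$ is a sparsity-inducing norm, and the weight $\beta\ge0$ controls the sparsity. Each example supplies one stochastic gradient and is then discarded.

For $\lambda$-strongly convex and $L$-smooth losses, Zhang et al. [1] separate learning from sparsification. Their first phase reduces the data to a point $x$ and an estimate $v$ of $\nabla F(x)$. Their second phase, the *sparse online-to-batch conversion*, returns
$$S_\beta(x,v)=\arg\min_y\ \langle v,y\rangle+\frac L2\|y-x\|^2+\beta\Psi(y).\tag{2}$$
The error is of order $1/T$, up to logarithmic factors.

Step (2) uses no data, so it can be repeated with another $\beta$. The guarantee, however, covers only the weight used in phase one. A user seldom knows the right weight beforehand, and the experiments in [1] themselves sweep over several. This suggests our question:

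> *How many examples must phase one read if the weight is revealed only in phase two?*

We require error $\epsilon$ for all weights simultaneously. Known results give a grid of about $\epsilon^{-1/2}$ weights, each costing about $\epsilon^{-1}$ examples. The resulting rate is $T^{-2/3}$, up to logarithms. Interpolating between distant weights offers no evident improvement, because even a quadratic $F$ can have a path with exponentially many kinks [2].

Our improvement starts from an observation in the proof of Theorem 3 of [1]. When $F$ has a bounded third derivative, an average of gradients agrees to second order with the gradient at the average point. This concerns $F$ alone, so kinks created by $\Psi$ do not affect it. We choose widely separated queries whose weighted average is the point where a gradient is needed.

We obtain the following results.

- Under smoothness and strong convexity alone, the optimal exponent is $2/3$.
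- Under the third-order assumption of [1], it is $4/5$. With a bounded derivative of order $p+1$, it is $2p/(2p+1)$. For a single weight, in contrast, the exponent is $1$ for every $p$.
- For every $p$, the dimension multiplies the number of examples by $\Theta(\sqrt{\log d})$.
- If the losses are smooth and each example may be differentiated at two points, the rate $1/T$ returns. Thus one and two gradients per example are polynomially separated.

The upper bounds hold for general norms, including the trace norm. The lower bounds are for $\ell_1$.

## 2 Related Work

### 2.1 Regularization Paths

Grids of size $O(\epsilon^{-1/2})$ for approximate paths are due to Mairal and Yu [2], Giesen et al. [3] and Ndiaye et al. [4]. Running an optimal SCO method on such a grid gives $\widetilde O(\epsilon^{-3/2})$ examples. This is the best guarantee we know how to derive from earlier work for nonsmooth $\Psi$ and one gradient per example. Grid size alone does not bound the number of examples from below, since different weights can share information.

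The closest work on such sharing is by Dong, Grigas and Gupta [5], who fit the path in a function basis by SGD. Their rates require an objective that is smooth in $w$ and a path that is at least twice differentiable. Their randomness comes from sampling the weight, while gradients are exact. Neu and Rosasco [6] and Wu, Braverman and Yang [7] adjust an $\ell_2$ penalty after training by reweighting iterates. This recovers the regularized solution for quadratic risks and approximates it otherwise. Xiao and Zhang [8] use a proximal homotopy with exact gradients to reach one target weight.

### 2.2 Stochastic Optimization and Gradient Estimation

Optimal rates for one weight are well understood [9], [10]. The exponent $2/3$ also arises in tracking a drifting minimizer [11].

Our gradient estimator combines known ideas. Accumulating gradient differences comes from SARAH and SPIDER [12], [13], which evaluate each example twice. Arjevani et al. [14] accumulate Hessian-vector products, with effort adapted to the step length. Extrapolated queries come from implicit gradient transport [15], [16], and higher-order differences in stochastic approximation go back to Fabian [17]. Our lower bound uses bump functions, as in sup-norm regression [18]. Its logarithmic factor has the same origin as in computing with noisy bits [19].

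To our knowledge, the minimax rates are new. So are the two main steps behind them: a bound on the length of an inexact homotopy that is free of the condition number, and a hard instance that matches it.

## 3 Preliminary and Notation

**Definitions.**

- The minimizer of (1) is $w_\beta$, and its value is $V(\beta)$. We write $\operatorname{gap}_\beta(x)=\phi_\beta(x)-V(\beta)$.
- An *$\epsilon$-path* is a map $\beta\mapsto\widetilde w_\beta$ with $\operatorname{gap}_\beta(\widetilde w_\beta)\le\epsilon$ for all $\beta\ge0$.
- A *query* at an adaptively chosen $w$ draws a fresh example $z$ and returns $\nabla f(w,z)$.

**Notations and Assumptions.** The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for tensors. The regularizer is a norm satisfying $\|w\|\le\Psi(w)\le\rho\|w\|$, and $\Lambda=\lceil\log(1+\rho)\rceil$. For $\ell_1$ we have $\rho=\sqrt d$ and $\Lambda\asymp\log(2d)$. Constants $c,C$ are absolute, while $c_p,C_p$ depend only on $p$.

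- **(A1)** $F$ is $\lambda$-strongly convex and $L$-smooth on $\mathbb R^d$, and $\|\nabla F(0)\|\le G$. We set $\kappa=L/\lambda$, $R=G/\lambda$ and $\Delta=G^2/\lambda$.
- **(A2)** On $\mathcal W=\{\|w\|\le3R\}$, stochastic gradients are unbiased and $\|\nabla f(w,z)-\nabla F(w)\|\le\sigma$.
- **(A3)** For an integer $p\ge2$, $F$ is $C^{p+1}$ and $\|D^{p+1}F\|\le M$ on $\mathcal W$.

The case $p=1$ means (A1) and (A2) alone. For $p=2$, (A3) implies the coordinatewise assumption of [1, Theorem 3]. Conversely, that assumption implies (A3) with $\sqrt d\,M$ in place of $M$.

Throughout, $0<\delta\le1/4$ and $0<\epsilon\le\min\{\Delta/\Lambda,\sigma^2/\lambda\}$. Define
$$h_1=\sqrt{\epsilon/\lambda},\qquad h_p=\Big(\frac{\sqrt{\lambda\epsilon}}M\Big)^{1/p}\ \ (p\ge2),\qquad N_p=\frac{R\sqrt\Lambda}{\min\{h_p,R\}},$$
with $h_p=\infty$ when $M=0$. Note that $N_1=\sqrt{\Lambda\Delta/\epsilon}\ge\Lambda$.

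**Goal.** We seek $T_p(\epsilon,\delta)$, the least query budget with which some algorithm returns an $\epsilon$-path with probability at least $1-\delta$ on every admissible instance. Our algorithms are aborted if they exceed their stated budgets.

We will use a logarithmic scale for the weight. Put $b=G/(e^\Lambda-1)\le G/\rho$ and $\beta(u)=b(e^u-1)$, so that $\beta(0)=0$ and $\beta(\Lambda)=G$.

**Lemma 1.** *Under (A1):*

1. *$\|w_\beta\|\le R$, and $w_\beta=0$ for $\beta\ge G$.*
2. *$V$ is concave and nondecreasing, with supergradient $\Psi(w_\beta)$, and $V(G)-V(0)\le\Delta/2$.*
3. *$(\beta+b)\Psi(w_\beta)\le2\Delta$. Hence $U(u)=V(\beta(u))$ is $2\Delta$-Lipschitz.*
4. *For all $x$ and all $\beta,\beta'\ge0$,*
$$V(\beta')\le V(\beta)+\operatorname{gap}_\beta(x)+(\beta'-\beta)\Psi(x).\tag{3}$$

**Proof.** Strong convexity gives $F(0)\ge\phi_\beta(w_\beta)+\frac\lambda2\|w_\beta\|^2$ and
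$$F(w)\ge F(0)-G\|w\|+\tfrac\lambda2\|w\|^2.\tag{4}$$
Thus $\lambda\|w_\beta\|^2+\beta\Psi(w_\beta)\le G\|w_\beta\|$. This proves item 1 and $\beta\Psi(w_\beta)\le\Delta/4$. Item 2 holds because $V$ is a minimum of nondecreasing affine functions and $V(0)\ge F(0)-\Delta/2$ by (4). Item 3 follows from $b\Psi(w_\beta)\le b\rho R\le\Delta$ and $d\beta/du=\beta+b$. Finally, the right side of (3) equals $\phi_{\beta'}(x)$. □

## 4 A Two-Phase Scheme for Path Learning

Phase one reads the data and stores a finite list. Phase two receives a weight and answers from that list. We first give GridPath, which is optimal for $p=1$. The next two subsections build TransportPath, which is optimal for $p\ge2$.

### 4.1 Path Learning Based on Existing SCO Methods

GridPath follows the concavity-based approach of [3]. Bisection on the logarithmic scale gives it the correct dependence on the dimension.

---
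**Algorithm 1. GridPath**

1. **Input:** a solver that returns, for a given weight, a point of norm at most $R$ and, with high probability, gap at most $\epsilon'=\epsilon/10$.
2. For $u=0,1,\dots,\Lambda$, call the solver at $\beta(u)$ to obtain $x_u$.
3. While adjacent grid values $u<u'$ satisfy
$$(\beta(u')-\beta(u))\,(\Psi(x_u)-\Psi(x_{u'}))>8\epsilon',$$
insert $(u+u')/2$ into the grid and call the solver there.
4. **Return:** $x_u$ on $[\beta(u),\beta(u'))$ for adjacent $u<u'$, and $0$ for $\beta\ge G$.

---

**Theorem 1.** *Under (A1) and (A2),*
$$T_1(\epsilon,\delta)\le CN_1\Big(\frac{\sigma^2}{\lambda\epsilon}\log\frac{N_1}\delta+\kappa\sqrt{\Delta/\epsilon}\Big).$$

The solver is provided by the next lemma, a composite version of a known bound for weighted averaging [10], [20].

**Lemma 2.** *For fixed $\beta$, a point of norm at most $R$ and gap at most $\epsilon$ can be found with probability $1-\delta$ using $C\big(\kappa\sqrt{\Delta/\epsilon}+\sigma^2\log(1/\delta)/(\lambda\epsilon)\big)$ queries.*

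**Proof.** Let $t_0=\lceil8\kappa\rceil$, $n\ge2t_0$, $x_{t_0}=0$ and $\gamma_t=\lambda(t+1)/4\ge2L$. For $t_0\le t\le n$, query $\hat g_t=\nabla F(x_t)+\xi_t$ and set
$$x_{t+1}=\arg\min_{\|x\|\le R}\ \langle\hat g_t,x\rangle+\beta\Psi(x)+\tfrac{\gamma_t}2\|x-x_t\|^2.$$
Write $r_t=\|x_t-w_\beta\|$. Strong convexity of this subproblem, together with (A1) and Young's inequality, gives
$$\operatorname{gap}_\beta(x_{t+1})\le\frac{\gamma_t-\lambda}2r_t^2-\frac{\gamma_t}2r_{t+1}^2+\frac{\sigma^2}{2(\gamma_t-L)}+\langle\xi_t,w_\beta-x_t\rangle.$$
With $Y_t=t\langle\xi_t,w_\beta-x_t\rangle-\lambda tr_t^2/4$, this implies
$$t\operatorname{gap}_\beta(x_{t+1})\le\tfrac\lambda8\big[t(t-1)r_t^2-(t+1)t\,r_{t+1}^2\big]+4\sigma^2/\lambda+Y_t.$$
By Hoeffding's lemma, $\exp(\lambda Y_t/(2n\sigma^2))$ has conditional mean at most $1$. So $\sum_tY_t\le2n\sigma^2\log(1/\delta)/\lambda$ with probability $1-\delta$.

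Sum over $t$ and use $\sum_tt\ge3n^2/8$. The average of the $x_{t+1}$ with weights proportional to $t$ then has gap at most $C\big(\kappa^2\Delta/n^2+\sigma^2\log(1/\delta)/(\lambda n)\big)$. □

**Proof of Theorem 1.** Suppose that all solver calls made so far have succeeded.

*Accuracy.* Let $x,x'$ be the points at the ends $\beta<\beta'$ of an interval that needs no splitting. Then
$$\operatorname{gap}_{\beta'}(x)=\operatorname{gap}_{\beta'}(x')+\phi_\beta(x)-\phi_\beta(x')+(\beta'-\beta)(\Psi(x)-\Psi(x'))\le10\epsilon'.$$
The gap of $x$ is convex in the weight, so it is at most $\epsilon$ on $[\beta,\beta']$.

*Number of splits.* Fix a dyadic width $\theta\le1$. Put $\beta_j=\beta(j\theta)$, $\psi_j=\Psi(w_{\beta_j})$ and $\ell_j=\beta_{j+1}-\beta_j$. The $\psi_j$ are nonincreasing and eventually zero, and $\ell_{j+1}=e^\theta\ell_j$.

For $j\ge1$, let $x,x'$ be the points computed at $\beta_j,\beta_{j+1}$. Applying (3) with target weights $\beta_{j-1}$ and $\beta_{j+2}$, respectively, and using concavity of $V$, we get
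$$\Psi(x)\le\psi_{j-1}+\epsilon'/\ell_{j-1},\qquad \Psi(x')\ge\psi_{j+2}-\epsilon'/\ell_{j+1}.$$
Since $e^\theta+e^{-\theta}<4$, interval $j$ is split only if $\ell_j(\psi_{j-1}-\psi_{j+2})>4\epsilon'$. On the other hand,
$$\sum_{j\ge1}\ell_j(\psi_{j-1}-\psi_{j+2})=\sum_{i=0}^2\ell_{i+1}\psi_i+(e^{2\theta}-e^{-\theta})\sum_{i\ge3}\ell_{i-1}\psi_i\le C\theta\Delta.$$
Here we used Lemma 1, $\ell_{i+1}\le C\theta(\beta_i+b)$ and $\ell_{i-1}\psi_i\le V(\beta_i)-V(\beta_{i-1})$. Interval $0$ is split only if $8\epsilon'<\ell_0\rho R\le2\theta\Delta$.

Hence at most $\min\{\Lambda/\theta,\ C\theta\Delta/\epsilon\}$ intervals of width $\theta$ are split. Summing over dyadic $\theta$ and adding the initial $\Lambda+1$ calls gives at most $CN_1$ calls.

Apply Lemma 2 with accuracy $\epsilon'$ and failure probability $\delta/(CN_1)$. With probability $1-\delta$, none of the first $CN_1$ calls fails, and then no further call is made. □

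### 4.2 Path Learning Based on the Conversion Step

GridPath shares no examples between weights. To share them, we first reduce the problem to estimating $\nabla F$ along one short trajectory. The conversion (2) generates this trajectory, guided by its predicted decrease
$$P_\beta(x,v)=\max_y\ \Big\{\langle v,x-y\rangle+\beta\Psi(x)-\beta\Psi(y)-\frac L2\|y-x\|^2\Big\}.$$
The maximum is attained at $S_\beta(x,v)$, and $P_\beta$ is convex and continuous in $\beta$. Set
$$\eta=\frac\epsilon{4\kappa},\qquad \nu=\frac{\sqrt{\lambda\epsilon}}4,\qquad\text{so that}\quad\frac{\nu^2}L=\frac\eta4.$$

---
**Algorithm 2. Homotopy by Repeated Conversion**

1. Initialize $x_0=0$ and $\beta_0=G$.
2. **For** $t=0,1,\dots$:
   - Obtain an estimate $v_t$ of $\nabla F(x_t)$.
   - If $P_{\beta_t}(x_t,v_t)>\eta$, set $\beta_{t+1}=\beta_t$.
   - Otherwise, set $\beta_{t+1}=\min\{\beta\in[0,\beta_t]:P_\beta(x_t,v_t)\le\eta\}$. Store $(x_t,v_t)$ for the interval $[\beta_{t+1},\beta_t]$, and stop if $\beta_{t+1}=0$.
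   - Set $x_{t+1}=S_{\beta_{t+1}}(x_t,v_t)$.
3. **Phase two:** given $\beta\le G$, return $\widetilde w_\beta=S_\beta(x_t,v_t)$ for a stored interval containing $\beta$. For $\beta>G$, return $0$.

---

Finding $\beta_{t+1}$ uses no examples. For $\ell_1$, the function $P_\beta$ is piecewise quadratic in $\beta$ with at most $d$ breakpoints, so sorting suffices.

**Theorem 2.** *Assume (A1). Suppose Algorithm 2 has computed $x_n$, and $\|v_t-\nabla F(x_t)\|\le\nu$ for all $t<n$. Then*
$$\|x_n\|\le2R,\qquad n\le48\kappa N_1,\qquad\sum_{t<n}\|x_{t+1}-x_t\|\le34R\sqrt\Lambda.$$
*If all estimates have this accuracy, the algorithm stops and returns an $\epsilon$-path. For $\Psi=\|\cdot\|_1$, its outputs then also satisfy*
$$|[\nabla F(w_\beta)]_i|<\beta-3\sqrt{L\epsilon}\quad\Longrightarrow\quad[\widetilde w_\beta]_i=0.\tag{5}$$

The proof uses three properties of the conversion. The third is an inexact form of the proximal Polyak–Łojasiewicz inequality [21].

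**Lemma 3.** *Let $\|v-\nabla F(x)\|\le\nu$, $x^+=S_\beta(x,v)$ and $P=P_\beta(x,v)$. Then*

- *(a) $\frac L2\|x^+-x\|^2\le P$;*
- *(b) $\phi_\beta(x^+)\le\phi_\beta(x)-P/2+\nu^2/L$;*
- *(c) $\operatorname{gap}_\beta(x)\le2\kappa P+\nu^2/\lambda$.*

**Proof.** The function maximized in $P$ is $L$-strongly concave and vanishes at $x$, which gives (a). Smoothness gives $\phi_\beta(x^+)\le\phi_\beta(x)-P+\nu\|x^+-x\|$. By (a), the last term is at most $P/2+\nu^2/L$, which gives (b).

For (c), let $r=\|x-w_\beta\|$ and $\Gamma=\langle v,x-w_\beta\rangle+\beta\Psi(x)-\beta\Psi(w_\beta)$. Strong convexity gives
$$\operatorname{gap}_\beta(x)\le\Gamma+\nu r-\lambda r^2/2\le\Gamma-\lambda r^2/4+\nu^2/\lambda.$$
Taking $y=x+(w_\beta-x)/(2\kappa)$ in the definition of $P$ and using convexity of $\Psi$ gives $2\kappa P\ge\Gamma-\lambda r^2/4$. □

**Proof of Theorem 2.** *Accuracy.* By convexity, $P_\beta(x_t,v_t)\le\eta$ throughout a stored interval. On that interval, Lemma 3 gives $\operatorname{gap}_\beta(x_t)\le9\epsilon/16$ and $\operatorname{gap}_\beta(\widetilde w_\beta)\le10\epsilon/16$.

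*Decrease per step.* Whenever a step is taken, $P_t:=P_{\beta_{t+1}}(x_t,v_t)\ge\eta$. Hence
$$D_t:=\phi_{\beta_{t+1}}(x_t)-\phi_{\beta_{t+1}}(x_{t+1})\ge P_t/4.\tag{6}$$
Lowering the weight cannot increase the objective either. So $F(x_n)\le\phi_{\beta_n}(x_n)\le F(0)$, and (4) gives $\|x_n\|\le2R$.

*Total decrease.* Let $x(\beta)=x_t$ on $(\beta_{t+1},\beta_t]$, and put
$$I=\int_{\beta_n}^G\Psi(x(\beta))\,d\beta\ge0,\qquad X=V(G)-V(\beta_n)\in[0,\Delta/2].$$
Since $\phi_G(0)=V(G)$, telescoping gives
$$\sum_{t<n}D_t=\phi_G(0)-\phi_{\beta_n}(x_n)-I\le X-I.$$
We show that $I$ nearly cancels $X$. Let $\beta_n=\beta(u_n)$ and $\theta>0$. For $u\in(u_n,\Lambda]$ and $\beta=\beta(u)$, inequality (3) gives
$$U(u+\theta)-U(u)-\epsilon\le(e^\theta-1)(\beta+b)\Psi(x(\beta)).$$
Integrate in $u$, using $d\beta=(\beta+b)\,du$ and Lemma 1:
$$(e^\theta-1)I\ge\int_\Lambda^{\Lambda+\theta}U-\int_{u_n}^{u_n+\theta}U-\epsilon\Lambda\ge\theta X-\theta^2\Delta-\epsilon\Lambda.$$
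Because $e^\theta-1\le\theta e^\theta$, it follows that $I\ge(1-\theta)X-\theta\Delta-\epsilon\Lambda/\theta$. Choosing $\theta=\sqrt{\epsilon\Lambda/\Delta}$ and using (6), we obtain
$$\sum_{t<n}P_t\le4(X-I)\le12\sqrt{\epsilon\Lambda\Delta}.\tag{7}$$

*Number of steps and length.* Since $P_t\ge\eta$, (7) gives $n\le48\kappa N_1$. Lemma 3(a) gives
$$\|x_{t+1}-x_t\|\le\sqrt{2P_t/L}\le P_t\sqrt{2/(L\eta)}=P_t\sqrt{8/(\lambda\epsilon)}.$$
By (7), the length is at most $12\sqrt8\,R\sqrt\Lambda\le34R\sqrt\Lambda$.

*Sparsity.* Let $(x,v)$ be the pair used for $\beta\le G$. Optimality in (2) gives $g:=L(x-\widetilde w_\beta)-v\in\beta\,\partial\Psi(\widetilde w_\beta)$. Since $-\nabla F(w_\beta)\in\beta\,\partial\Psi(w_\beta)$, smoothness and convexity give
$$\|\nabla F(x)-\nabla F(w_\beta)\|^2\le2L\big(F(x)-F(w_\beta)-\langle\nabla F(w_\beta),x-w_\beta\rangle\big)\le2L\operatorname{gap}_\beta(x).$$
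Thus $\|g+\nabla F(w_\beta)\|\le\sqrt{2L\eta}+\nu+\sqrt{2L\epsilon}\le3\sqrt{L\epsilon}$. If $[\widetilde w_\beta]_i\ne0$, then $|g_i|=\beta$. This proves (5). □

The bound on the length depends on neither $\epsilon$ nor $L$, even when the gradient errors are adversarial. We can therefore afford an estimator whose cost is proportional to the distance travelled.

### 4.3 Path Learning Based on Transported Gradients

We estimate the change of $\nabla F$ over a short step by sampling along a longer segment in the same direction. Scaling the result down to the step also scales down its noise. Each step has its own segment, so the trajectory may turn arbitrarily.

Let $p\ge2$. For $0\le i<p$, let $\tau_i=i/(p-1)$, and let $\pi_i$ be the Lagrange basis polynomials for these nodes. Put $A=\max_{[0,1]}\sum_i|\pi_i'|$, which is at least $1$ and depends only on $p$. Set
$$h=\min\Big\{R,\Big(\frac\nu{2AM}\Big)^{1/p}\Big\},\qquad K=1+\Big\lfloor\frac{34R\sqrt\Lambda}h\Big\rfloor,\qquad m=\Big\lceil\frac{16A^2\sigma^2}{\nu^2}\log\frac{2K}\delta\Big\rceil.$$

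---
**Algorithm 3. TransportPath**

Run Algorithm 2, computing $v_t$ as follows.

1. If $t=0$, or the distance travelled from the last restart point to $x_t$ exceeds $h$, *restart*: let $v_t$ be the mean of $m$ queries at $x_t$.
2. Otherwise, write $x_t=x_{t-1}+sy$ with $\|y\|=h$ and $s\in(0,1]$. Let $\bar g_i$ be the mean of $\lceil ms\rceil$ queries at $x_{t-1}+\tau_iy$, and set
$$v_t=v_{t-1}+\sum_{i=0}^{p-1}\big(\pi_i(s)-\pi_i(0)\big)\bar g_i.\tag{8}$$

---

Steps are nonzero because $P_t\ge\eta$. For $p=2$, the increment in (8) is simply $s(\bar g_1-\bar g_0)$.

**Theorem 3.** *Under (A1)–(A3), with probability at least $1-\delta$, TransportPath returns an $\epsilon$-path after at most*
$$C_p\Big(N_p\frac{\sigma^2}{\lambda\epsilon}\log\frac{N_p}\delta+\kappa N_1\Big)$$
*queries. For $\ell_1$, this path satisfies (5).*

To control the noise we use Pinelis's inequality [22]. We include its short proof because our bounds on the increments are predictable rather than deterministic.

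**Lemma 4.** *Let $\xi_i$ be martingale differences in $\mathbb R^d$ with $\|\xi_i\|\le b_i$, where the $b_i$ are predictable and $\sum_ib_i^2\le B$ almost surely. Then*
$$\Pr\Big(\sup_n\Big\|\sum_{i\le n}\xi_i\Big\|\ge r\Big)\le2e^{-r^2/(2B)}.$$

**Proof.** Let $Z_n=\sum_{i\le n}\xi_i$. The quantity $\|Z_{n-1}\|^2+2\langle Z_{n-1},\xi_n\rangle+b_n^2$ is at least $\|Z_n\|^2$. It lies between the two values $(\|Z_{n-1}\|\pm b_n)^2$, and its conditional mean is their midpoint. Since $y\mapsto\cosh(\theta\sqrt y)$ is convex and increasing,
$$\mathrm E_{n-1}\cosh(\theta\|Z_n\|)\le\cosh(\theta\|Z_{n-1}\|)\cosh(\theta b_n).$$
So $\cosh(\theta\|Z_n\|)\exp(-\theta^2\sum_{i\le n}b_i^2/2)$ is a nonnegative supermartingale. Apply the maximal inequality with $\theta=r/B$. □

**Proof of Theorem 3.** For the analysis, halt the run immediately after the first estimate with error above $\nu$. Theorem 2 applies to every iterate of the halted run. Hence all queries lie in $\mathcal W$ and there are at most $K$ restarts. Call the period from one restart up to the next an *epoch*. The values of $s$ within an epoch sum to at most $1$.

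*Bias.* Consider one update (8). Put $a_i=\pi_i(s)-\pi_i(0)$, so that $\sum_i|a_i|\le As$. Let $\gamma(\tau)=\nabla F(x_{t-1}+\tau y)$. By (A3), $\gamma$ is a polynomial of degree at most $p-1$ plus a remainder of norm at most $Mh^p\tau^p/p!$. Interpolation is exact on the polynomial, so
$$\Big\|\sum_ia_i\gamma(\tau_i)-\big(\gamma(s)-\gamma(0)\big)\Big\|\le(As+s^p)\frac{Mh^p}{p!}\le AMh^ps.$$
The bias accumulated in an epoch is therefore at most $AMh^p\le\nu/2$.

*Noise.* The rest of $v_t-\nabla F(x_t)$ is a weighted sum of the query noises in the current epoch. Each weight is known before its query is made. The squared weights sum to at most
$$\frac1m+\sum_{\text{steps}}\frac{\sum_ia_i^2}{\lceil ms\rceil}\le\frac1m+\sum_{\text{steps}}\frac{A^2s}m\le\frac{2A^2}m.$$
Condition on the history at the start of the epoch and apply Lemma 4. The probability that the noise ever reaches norm $\nu/2$ in this epoch is at most $2\exp(-m\nu^2/(16A^2\sigma^2))\le\delta/K$.

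A union bound over epochs shows that, with probability $1-\delta$, no estimate has error above $\nu$. Theorem 2 then gives the $\epsilon$-path and (5).

*Cost.* Restarts use at most $Km$ queries. The values of $s$ over the whole run sum to at most $K$, so the updates use at most $\sum p(ms+1)\le pmK+48p\kappa N_1$ queries. Finally, $K\le C_pN_p$. □

Theorem 3 covers both losses used in the experiments of [1], provided the data are bounded. For least squares we may take $p=2$ and $M=0$. Then $N_2=\sqrt\Lambda$, and the whole path is learned at rate $1/T$. For logistic regression with a ridge term, (A3) holds for every $p$, which gives $\epsilon^{-1-o(1)}$ queries.

The same proof shows what a second gradient from each example is worth.

**Corollary 1.** *Assume (A1) and (A2). Suppose every $f(\cdot,z)$ is $L$-smooth and each example may be differentiated at two points. With $K=1+\lfloor34LR\sqrt\Lambda/\sigma\rfloor$, an $\epsilon$-path can be found with probability $1-\delta$ from*
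$$C\Big(K\frac{\sigma^2}{\lambda\epsilon}\log\frac K\delta+\kappa N_1\Big)$$
*examples. For fixed remaining parameters, this is $O(1/\epsilon)$.*

**Proof.** Take $h=\sigma/L$ and $A=2$. As in [12], [13], replace the increment in (8) by the mean of $\nabla f(x_t,z)-\nabla f(x_{t-1},z)$ over $\lceil ms\rceil$ examples. All queries are at iterates, and there is no bias. Each difference has noise at most $2Lsh=As\sigma$, so the noise and cost bounds above still apply. □

## 5 Lower Bounds

We now show that the leading terms of Theorems 1 and 3 cannot be improved.

**Theorem 4.** *Let $\Psi=\|\cdot\|_1$, $d\ge1$, $p\ge1$ and $L\ge3\lambda$. Put $h_*=\max\{h_1,h_p\}$ and $N=R\sqrt\Lambda/h_*$. There is $c_p>0$ such that, whenever $h_*\le c_pR/\sqrt\Lambda$ and $\lambda\epsilon\le c_p\sigma^2$,*
$$T_p(\epsilon,\delta)\ge c_p\,N\frac{\sigma^2}{\lambda\epsilon}\log\frac N\delta.$$
*This holds even if queries may lie anywhere in $\mathbb R^d$ and also return $f(w,z)$. If $\sigma\le G/\sqrt\Lambda$, it holds for instances in which every $f(\cdot,z)$ is $\lambda$-strongly convex, $L$-smooth and $10G$-Lipschitz on $\mathcal W$.*

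The last statement shows that assumptions on the individual losses, of the kind made in [1], do not remove the obstacle. We will hide many signs along the path and then apply the following lemma.

**Lemma 5.** *Let $s$ be uniform on $\{\pm1\}^n$. A learner makes $T$ adaptive observations. Given the past, the law of each observation depends on at most one sign, whose index is determined by the learner's choice. Suppose its two possible laws have Kullback–Leibler divergence at most $\iota$ in both directions. If the learner recovers $s$ with probability at least $1-\delta\ge3/4$, then*
$$T\ge\frac n{2\iota}\Big(\log\frac n{4\delta}-2\Big).$$

**Proof.** By averaging over its random seed, we may assume the learner is deterministic. Let $Z_i$ be the sum of the log-likelihood ratios of $s_i=+1$ against $s_i=-1$ over the observations concerning sign $i$. The likelihood factorizes over the signs. Hence, given the observations, any guess is correct with probability at most $\prod_i(1+e^{-|Z_i|})^{-1}$.

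Each observation contributes at most $\iota$ to $\mathrm E\sum_is_iZ_i$. Also $\mathrm Ee^{-s_iZ_i}=1$, because $e^{-s_iZ_i}$ is the likelihood ratio for flipping sign $i$. The inequality $|y|\le y+e^{-y}$ now gives
$$\mathrm E\sum_i|Z_i|\le T\iota+n.$$
By Markov's inequality, $n^{-1}\sum_i|Z_i|\le\zeta:=2T\iota/n+2$ with probability at least $1/2$. On that event, convexity of $\log(1+e^{-y})$ bounds the conditional success probability by $(1+e^{-\zeta})^{-n}\le1/(1+ne^{-\zeta})$. Therefore
$$\delta\ge\frac12\cdot\frac{ne^{-\zeta}}{1+ne^{-\zeta}}.$$
Since $\delta\le1/4$, this gives $ne^{-\zeta}\le4\delta$, which is the claim. □

**Proof of Theorem 4.** *Step 1: a long path.* Let $Q=1+\lfloor\log_4d\rfloor\asymp\Lambda$ and $H=R/(16\sqrt Q)$. Define $a\in\mathbb R^d$ by
$$a_i=8H2^{-k}\quad\text{for }4^{k-1}<i\le4^k,\quad0\le k<Q,$$
with all other entries zero. Then $\|a\|\le R/2$, so $F_0(w)=\lambda\|w-a\|^2$ satisfies $\|\nabla F_0(0)\|\le G$. Its regularization path is $(a-\beta/(2\lambda))_+$, taken coordinatewise.

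Let $u_k$ be the unit vector whose first $4^k$ entries equal $2^{-k}$, and let $o_k=(a-6H2^{-k})_+$. For $|t|<2H$, the path passes through
$$o_k+tu_k\quad\text{at weight}\quad2\lambda(6H-t)2^{-k}.\tag{9}$$
For fixed $k$, all these points have the same sign pattern. Looking at the first $4^k$ coordinates shows that $\|o_k\|\ge2H$ and $\|o_k-o_{k'}\|\ge3H$ for $k<k'$. So the balls $B_k$ of radius $H$ about the $o_k$ are disjoint and exclude the origin.

*Step 2: the losses.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. Set
$$\alpha=3\sqrt{\lambda\epsilon},\qquad h=C_ph_*,\qquad\sigma_0=c\sigma,\qquad J=\lfloor H/(4h)\rfloor,\qquad\theta_j=(2j-1)h.$$
We choose $C_p$ large and $c$ small, and afterwards choose $c_p$ small. The hypotheses then make $J$ as large, and $\alpha/\sigma_0$ as small, as we need.

For signs $s=(s_{kj})$, with $0\le k<Q$ and $1\le j\le J$, define
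$$\chi_k(w)=\chi\Big(\frac{\|w-o_k\|^2}{H^2}\Big),\qquad t_k(w)=\langle u_k,w-o_k\rangle,$$
$$q_k(t)=\alpha\sum_{j=1}^Js_{kj}(t-\theta_j)\,\chi\Big(\frac{(t-\theta_j)^2}{h^2}\Big).$$
The summands of $q_k$ vanish outside the disjoint intervals $(\theta_j-h,\theta_j+h)\subset(0,H/2)$.

Let $z$ be uniform on $[-1,1]^2$, and let $\omega(z)=\frac94(1-z_1^2)(1-z_2^2)$, which has mean $1$. The loss is
$$f_s(w,z)=F_0(w)+\sum_k\chi_k(w)\Big[\sigma_0\big(z_1t_k(w)+z_2H\big)+\omega(z)\,q_k(t_k(w))\Big].\tag{10}$$
Its mean is $F_s=F_0+\sum_k\chi_k\cdot(q_k\circ t_k)$.

*Step 3: admissibility.* Since $h\le H$, the chain and product rules give
$$\big\|D^i\big(\chi_k\cdot(q_k\circ t_k)\big)\big\|\le C'_i\alpha h^{1-i},\qquad\big\|D^i\big(\chi_k\cdot(z_1t_k+z_2H)\big)\big\|\le C'_iH^{1-i},$$
where $C'_i$ depends only on $i$. At most one $k$ contributes at any point.

- Taking $i=1$, the gradient noise is at most $C(\sigma_0+\alpha)\le\sigma$.
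- Taking $i=2$ and using $\alpha/h\le3\lambda/C_p$, the Hessian of $F_s$ lies between $\lambda I$ and $3\lambda I$. Also $\nabla F_s(0)=\nabla F_0(0)$.
- For $p\ge2$, taking $i=p+1$ gives $\|D^{p+1}F_s\|\le3C'_{p+1}M(h_p/h)^p\le M$.

So the instance is admissible. If $\sigma\le G/\sqrt\Lambda$, then also $C'_2\sigma_0/H\le\lambda/2$, and the Hessian of each $f_s(\cdot,z)$ lies between $\lambda I$ and $3\lambda I$. Its gradient on $\mathcal W$ then has norm at most $G+9\lambda R=10G$.

*Step 4: an $\epsilon$-path reveals every sign.* Let $\beta_{kj}$ be the weight in (9) for $t=\theta_j$, and put
$$w=o_k+\Big(\theta_j-\frac{s_{kj}\alpha}{2\lambda}\Big)u_k.$$
Since $\alpha/(2\lambda)=\frac32h_1<h/2$, we have $\chi_k=1$ and $q_k'\circ t_k=\alpha s_{kj}$ near $w$. Hence
$$\nabla F_s(w)=\nabla F_0(w)+\alpha s_{kj}u_k=\nabla F_0(o_k+\theta_ju_k).$$
The points $w$ and $o_k+\theta_ju_k$ have the same sign pattern. By (9), $w$ therefore satisfies the optimality condition for $F_s+\beta_{kj}\|\cdot\|_1$.

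Any $\epsilon$-optimal point $\widetilde w$ for this weight lies within $\sqrt2\,h_1<\frac32h_1$ of $w$. Consequently $s_{kj}=\operatorname{sgn}(\theta_j-t_k(\widetilde w))$.

*Step 5: one query reveals little.* Replies outside the balls do not depend on $s$. For $w\in B_k$, write $t=t_k(w)$ and define
$$\mu=\frac1{\sigma_0}\Big(q_k'(t),\ \frac{q_k(t)-tq_k'(t)}H\Big),\qquad y=z+\omega(z)\mu.$$
At $w$, the bracket in (10) has value $\sigma_0(y_1t+y_2H)$ and gradient $\sigma_0y_1u_k$. The reply is thus a function of $(w,y)$ that does not involve $s$, and we may give the learner $y$ instead. The vector $\mu$ depends on at most one sign, whose index is determined by $w$. Moreover, $\|\mu\|\le C\alpha/\sigma_0$.

Extend $\omega$ by zero outside the square, which leaves it Lipschitz. For small $\|\mu\|$, the map $z\mapsto z+\omega(z)\mu$ is a bi-Lipschitz bijection of $\mathbb R^2$ that fixes the complement of the open square. It therefore maps the square onto itself, with Jacobian $1+\langle\nabla\omega(z),\mu\rangle$.

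Under either value of the sign, $y$ thus has density $\frac14(1+O(\alpha/\sigma_0))$ on the same square. Bounding the Kullback–Leibler divergence by the chi-square divergence gives
$$\iota\le C\alpha^2/\sigma_0^2=O(\lambda\epsilon/\sigma^2).$$

*Step 6: counting.* There are $n=QJ\ge QH/(8h)$ signs, which is at least $N$ times a positive constant depending only on $p$. Since $N\ge1/c_p$, a small enough $c_p$ gives $\log(n/(4\delta))-2\ge\frac12\log(N/\delta)$. Lemma 5 completes the proof. □

**Corollary 2.** *Let $\Psi=\|\cdot\|_1$. Fix $p\ge1$, $d\ge1$, positive $\lambda,G,\sigma,M$, and $L\ge3\lambda$. For all sufficiently small $\epsilon$ and all $\delta\le1/4$,*
$$T_p(\epsilon,\delta)\asymp\frac{\sigma^2}{\lambda\epsilon}\,N_p\log\frac{N_p}\delta,\qquad N_p\asymp\frac{G\sqrt{\log(2d)}}{\lambda h_p},$$
*with constants depending only on $p$.*

**Proof.** For small $\epsilon$ we have $h_1\le h_p\le c_pR/\sqrt\Lambda$, so Theorem 4 applies with $N=N_p$. The leading terms of Theorems 1 and 3 grow at least as fast as $\epsilon^{-1-1/(2p)}$. Their terms involving $\kappa$ are $O(\epsilon^{-1})$ and $O(\epsilon^{-1/2})$, respectively. □

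As a function of the dimension, the required smallness of $\epsilon$ is only inverse-polylogarithmic. Table 1 restates the results as convergence rates.

**TABLE 1.** Uniform error after $T$ examples, for large $T$ and fixed $\delta,\lambda,L,G,\sigma,M$. Here $\Lambda\asymp\log(2d)$.

| Setting | Error | Status |
|---|---|---|
| One weight, known in advance | $1/T$ | known |
| All weights, smooth $F$ | $(\sqrt\Lambda\log T/T)^{2/3}$ | minimax |
| All weights, bounded $D^3F$ | $(\sqrt\Lambda\log T/T)^{4/5}$ | minimax |
| All weights, bounded $D^{p+1}F$ | $(\sqrt\Lambda\log T/T)^{2p/(2p+1)}$ | minimax |
| All weights, quadratic $F$ | $\sqrt\Lambda\log(2\Lambda)/T$ | upper bound |
| All weights, smooth losses, two gradients per example | $\sqrt\Lambda\log(2\Lambda)/T$ | upper bound |

## 6 Conclusion

We have determined the cost of postponing the regularization weight to the second phase of sparse stochastic learning. It equals the cost of about $N_p$ single-weight problems, each solved with failure probability $\delta/N_p$. The number $N_p$ is the worst-case length of the path divided by the distance $h_p$ over which gradient information can be reused. The exponent depends on the smoothness of the risk and is unaffected by the kinks of the path.

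We have not shown that the dimension factor is necessary in the last two rows of Table 1, and we have not optimized the lower-order terms in $\kappa$. Postponing several weights at once also remains open.
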